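# Number of Reliable Sensors Needed for Distributed Compressed Sensing with Unknown Noise Levels

Claude

*Autonomous unpublished manuscript*

**Abstract—Each of $S$ sensors takes $M=K+D$ noisy Gaussian measurements, $D\ge1$, of its own $K$-sparse signal of length $N$. The signals share one support set, and their nonzero entries are arbitrary numbers of magnitude at least one. Every sensor has its own Gaussian noise level, unknown to the fusion center. We ask how many *reliable* sensors, with noise variance at most one, are needed to recover the support set in the worst case. Let $N\ge2K$, let $\varepsilon\le0.01$ be the allowed failure probability, put $\tau=\log(N/\varepsilon)$, and let $S$ exceed a constant multiple of $\tau$. We prove three results: 1) For $1\le D\le4$, the number needed is $\tau(S/\tau)^{(4-D)/8}$ up to absolute constant factors. It grows like $S^{3/8}$, $S^{1/4}$ and $S^{1/8}$ for $M=K+1$, $K+2$ and $K+3$, and stops growing at $M=K+4$. 2) For fixed $D\ge4$ and any noise variances $\sigma_s^2\ge1$, the best failure exponent has order $\sum_s\sigma_s^{-4}$ whether or not the variances are known, once this sum exceeds a constant multiple of $\log N$. 3) For every fixed $D$, a decoder that ignores the scale of each received vector needs at least order $\sqrt{S\tau}$ reliable sensors. Our decoder uses exhaustive search.**

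Keywords—Distributed Compressed Sensing, Joint Typicality, Support Recovery, Heteroscedastic Noise.

## I. INTRODUCTION

In a data collection network, many sensors compress signals with a common support set and report to a fusion center (FC). Park and Lee [1] showed that $K+1$ measurements per sensor are enough to find a support set of size $K$ as the number of sensors grows. Their joint typical (JT) decoder compares the total residual energy of a candidate set with the value predicted by the noise variance. This variance is known and is the same for all sensors. Their theorem also assumes that the signal is stronger than the noise at every sensor.

Suppose instead that only $G$ of the $S$ sensors are that good, and that the others have arbitrary noise levels. If FC knew the good ones, it could discard the rest. Otherwise it has to judge each sensor from the data. The natural evidence is the JT residual, which has only $M-K$ degrees of freedom. At $M=K+1$ it is a single number, so a very noisy sensor can look clean by accident.

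We determine how large $G$ must be. Under the assumptions stated in the abstract, the answer is as follows, up to absolute constant factors.

| $M$ | $K+1$ | $K+2$ | $K+3$ | $K+4$ |
|---|---|---|---|---|
| Reliable sensors needed | $S^{3/8}\tau^{5/8}$ | $S^{1/4}\tau^{3/4}$ | $S^{1/8}\tau^{7/8}$ | $\tau$ |

If the reliable sensors are labeled, order $\tau$ of them suffice in every column. Thus a second threshold lies three measurements above the one in [1]. Below it, adding noisy sensors to a working network can make recovery impossible, although every added sensor measures a signal with the correct support set. From $M=K+4$ on, any number of them can be tolerated.

## II. RELATED WORKS

The signal model is the second joint sparsity model of Baron *et al.* [2]. The JT decoder of [1] extends that of Akçakaya and Tarokh [3]. Park, Yu and Lee [4] refined its analysis. At $M=K+1$ their sufficient number of sensors is proportional to $\log\binom NK+\log(1/\varepsilon)$. Ramesh, Murthy and Tyagi [5] treated $M<K$ when the amplitudes are also bounded above. None of these works lets the noise level vary over the sensors. Even when all sensors are reliable, our Theorem 1 replaces $\log\binom NK$ by $\log N$.

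Chaabouni and Gamarnik [6] studied sparse recovery from samples of two qualities, with informed and agnostic decoders, and gave sufficient conditions. Their samples all measure one vector. Here each sensor brings $K$ new unknown coefficients and a new unknown variance, so the problem has incidental parameters in the sense of Neyman and Scott [7].

The closest work in spirit concerns estimation of a common mean. Liang and Yuan [8] introduced the subset-of-signals model, in which only some samples have bounded variance. Compton and Valiant [9] found nearly optimal rates for it, and showed that ignorance of the variances costs much less in two dimensions than in one. We borrow the formulation from [8], and also the idea of a lower bound built on two noise levels. In our problem the coefficients change from sensor to sensor, so there is no common mean around which good samples cluster. We are not aware of an earlier result giving the exponents above or the threshold $K+4$.

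Our decoder uses three known ideas. An inactive column has a known law given the remaining data, as in [10]. Nonnegative statistics of mean one can be multiplied and then bounded by Markov's inequality, as in [11]. Wrong sets are grouped by their overlap with the true set, as in [12].

## III. SYSTEM MODEL

Let $1\le K<N$ and $M=K+D$ with $D\ge1$. FC observes the matrices $\mathbf F_s\in\mathbb R^{M\times N}$ and the vectors

$$\mathbf r_s=\mathbf F_s\mathbf x_s+\mathbf n_s,\qquad s=1,\dots,S. \tag{1}$$

The entries of $\mathbf F_s$ are i.i.d. $\mathcal N(0,1)$, and $\mathbf n_s\sim\mathcal N(0,\sigma_s^2\mathbf I)$ with $\sigma_s\ge0$. All matrices and noise vectors are independent. The signals are deterministic. They have a common support set $\mathcal I$ of size $K$, and

$$|x_s(i)|\ge1\qquad\text{for all }s\text{ and all }i\in\mathcal I. \tag{2}$$

As in [1], the amplitudes have no upper bound. FC knows $K$ and the normalization (2), but not the $\sigma_s$.

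Sensor $s$ is *reliable* if $\sigma_s\le1$. For $1\le G\le S$, let $P^*(S,G)$ be the minimax probability of missing $\mathcal I$. The worst case is over support sets, signals satisfying (2), and noise levels with at least $G$ reliable sensors. Define

$$G_{\rm eff}:=\sum_{s=1}^S(1+\sigma_s^2)^{-2},\qquad \mathcal E(g):=g\,(g/S)^{(4-D)_+/(4+D)}. \tag{3}$$

With $G$ reliable sensors we have $G_{\rm eff}\ge G/4$.

Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line. The constants $c_D,C_D$ depend only on $D$.

## IV. WEIGHTED TYPICAL DECODER AND EVENTS

If $D>4$, the decoder discards all but $K+4$ rows of each sensor. We therefore take $D\le4$ when analyzing it. We often omit the sensor index.

For a set $\mathcal T$ of columns, let $\mathbf Q_{\mathcal T}$ project onto the orthogonal complement of the range of $\mathbf F_{\mathcal T}$. For disjoint sets $\mathcal T,\mathcal U$, put

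$$z_{\mathcal T}:=\|\mathbf Q_{\mathcal T}\mathbf r\|^2,\qquad B_{\mathcal T,\mathcal U}:=\frac{\|\mathbf F_{\mathcal U}^{\rm T}\mathbf Q_{\mathcal T}\mathbf r\|^2}{z_{\mathcal T}-z_{\mathcal T\cup\mathcal U}}. \tag{4}$$

For $|\mathcal J|=K$, the quantity $z_{\mathcal J}$ is the JT residual. We use it to decide how much to trust a sensor. The absolute constants $\eta\in(0,1/8]$ and $c_0>0$ below are fixed in Proposition 1.

**Definition 1:** (*Weight*) A *level* is a number $t\in\{1,2,4,\dots\}$ with $t\le S$. Put $W=\sqrt{S/t}$ and $\gamma=D/5$, and define

$$\phi(z):=\begin{cases}\eta\left[\dfrac{W^{D/4-1}}{1+z}+\dfrac{W^{\gamma-1}}{(1+z)^{\gamma}}\right],&D\le3,\\[2mm] \eta\,(1+z)^{-2},&D=4.\end{cases} \tag{5}$$

Then $0<\phi\le1/4$. Let $\bar\phi(z):=\mathbb E\,\phi(z\beta)$, where $\beta\sim{\rm Beta}(D/2,1/2)$.

**Definition 2:** (*Evidence*) Let $|\mathcal J|=K$ and $\emptyset\ne\mathcal U\subset\mathcal J$. Write $\ell=|\mathcal U|$, $j=\min\mathcal U$ and $\mathcal T=\mathcal J\setminus\mathcal U$. If $\ell\le2$, each sensor supplies the factors

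$$L:=1+\phi(z_{\mathcal J})-\bar\phi(z_{\mathcal J\setminus j}),\qquad L':=1+\eta\,\frac{4/5-z_{\mathcal J}/z_{\mathcal J\setminus j}}{1+z_{\mathcal J\setminus j}}. \tag{6}$$

If $\ell\ge3$, let $\psi(\theta,B):=(1-2\theta)^{(D+\ell)/2}e^{\theta B}$, and let the factors be

$$L:=\psi\big(\phi(z_{\mathcal J}),B_{\mathcal T,\mathcal U}\big),\qquad L':=\psi\Big(\frac{\eta}{1+z_{\mathcal J\setminus j}},B_{\mathcal T,\mathcal U\setminus j}\Big). \tag{7}$$

Let $\Lambda(\mathcal J,\mathcal U)$ and $\Lambda'(\mathcal J,\mathcal U)$ be the products of $L$ and of $L'$ over the sensors. The primed factors are used only when $D=4$. For $D\le3$ we set $\Lambda'=0$.

**Definition 3:** (*$t$-Typicality*) A set $\mathcal J$ of size $K$ is $t$-typical if, with the weight of level $t$,

$$\max\{\Lambda(\mathcal J,\mathcal U),\Lambda'(\mathcal J,\mathcal U)\}\ge e^{c_0|\mathcal U|t}\qquad\text{for every nonempty }\mathcal U\subset\mathcal J.$$

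We denote this event by ${\rm E}(\mathcal J,t)$.

The decoder finds the highest level at which some set is typical, and outputs such a set. If there is none, its output is arbitrary. It uses neither the noise levels nor $G$. For any level $t$, its failure event is contained in

$${\rm E}(\mathcal I,t)^c\ \cup\ \bigcup_{t'\ge t}\ \bigcup_{\mathcal J\ne\mathcal I}{\rm E}(\mathcal J,t'). \tag{8}$$

## V. PROBABILITIES OF THE FAILURE EVENTS

Both kinds of event in (8) are controlled by one Gaussian computation. The lemmas and propositions of this section and the next are proved in the Appendix.

**Lemma 1:** Let $\mathbf H$ be an $m\times k$ standard Gaussian matrix with $1\le k<m$. For $\mathbf y\in\mathbb R^m$, let $z$ be the squared distance from $\mathbf y$ to the range of $\mathbf H$, and let $B=\|\mathbf H^{\rm T}\mathbf y\|^2/(\|\mathbf y\|^2-z)$.

(a) If $\mathbf y\neq0$ is fixed, then $B\sim\chi^2_m$ and $z/\|\mathbf y\|^2\sim{\rm Beta}(\frac{m-k}2,\frac k2)$, and the two are independent.

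(b) Let $\mathbf y=\mathbf H\mathbf x+\mathbf n$, with fixed $\mathbf x\ne0$ and independent $\mathbf n\sim\mathcal N(0,\sigma^2\mathbf I)$. Put $\lambda=\|\mathbf x\|^2/(\|\mathbf x\|^2+\sigma^2)$. Then $z\sim\sigma^2\chi^2_{m-k}$ is independent of $B$, and for $\theta\ge0$,

$$\mathbb E\,e^{-\theta B}\le(1+2\theta)^{-m/2}\exp\Big(-\frac{\theta\lambda(k-1)}{1+2\theta}\Big). \tag{9}$$

**Lemma 2:** If $|\mathcal J\setminus\mathcal I|=\ell\ge1$, then $\Pr\{{\rm E}(\mathcal J,t)\}\le2e^{-c_0\ell t}$ for every level $t$.

For the correct set we need more notation. Given $j\in\mathcal I$, let

$$v_s:=\sigma_s^2+x_s(j)^2,\qquad q_s:=\min\Big\{1,\frac{x_s(j)^2}{1+\sigma_s^2}\Big\},\qquad V\sim\chi^2_D,$$

and define

$$\Gamma_j:=\sum_s\big[c_1q_s\phi(\sigma_s^2)-C_1\mathbb E\,\phi(\sigma_s^2V)^2\big],\qquad \Gamma_j':=(c_1\eta-C_1\eta^2)\sum_sv_s^{-2}. \tag{10}$$

**Lemma 3:** There are absolute constants $c_1,C_1>0$, independent of $\eta$, with the following property. Let $j\in\mathcal I$ and suppose $\Gamma:=\Gamma_j>0$. Except with probability at most

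$$2e^{-\Gamma/2}+\sum_{\ell\ge3}K^\ell e^{-\ell\Gamma/4}, \tag{11}$$

every $\mathcal U\subset\mathcal I$ with $\min\mathcal U=j$ satisfies $\Lambda(\mathcal I,\mathcal U)\ge e^{|\mathcal U|\Gamma/4}$. For $D=4$, the same holds with $\Gamma_j'$ and $\Lambda'$.

## VI. CONVERGENCE RESULTS

The first proposition shows that the weight (5) works for all noise levels at once.

**Proposition 1:** There are absolute constants $\eta\in(0,1/8]$ and $c_0>0$ such that the following holds for every level $t\le\mathcal E(G_{\rm eff})$ and every $j\in\mathcal I$. If $D\le3$, then $\Gamma_j\ge4c_0t$. If $D=4$, then $\max\{\Gamma_j,\Gamma_j'\}\ge4c_0t$.

The second limits how fast the failure probability of any decoder can decay. Here $D\ge1$ is arbitrary. Put $m=D+1$ and $n=N-K+1$, and let $\Delta(P,Q)=\int(P-Q)\log(P/Q)$ be the symmetrized Kullback–Leibler divergence.

Consider the $n$ support sets $\{1,\dots,K-1,j\}$ with $K\le j\le N$, and write $\xi_s=x_s(j)$. Draw the pairs $(\xi_s,\sigma_s)$ at random, independently over sensors. For $\mathbf f\in\mathbb R^m$, let $P_{s,\mathbf f}$ be the law of $\xi_s\mathbf f+\sigma_s\mathbf g$, where $\mathbf g\sim\mathcal N(0,\mathbf I_m)$. Given any laws $Q_s$ on $\mathbb R^m$, put

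$$\kappa:=\sum_s\mathbb E_{\mathbf f\sim\mathcal N(0,\mathbf I_m)}\,\Delta(P_{s,\mathbf f},Q_s).$$

**Proposition 2:** Suppose that $(\xi_s,\sigma_s)_{s\le S}$ lies in a set $\Sigma$ with probability at least $1-\varepsilon'$. Suppose that a decoder fails with probability at most $\varepsilon$ on each of these $n$ support sets, whenever the pairs lie in $\Sigma$ and all other nonzero coefficients are at least one. Then

$$\varepsilon+\varepsilon'\ge\min\Big\{\frac12,\ \frac n{16}e^{-2\kappa}\Big\}. \tag{12}$$

We apply it with two choices of the pair.

**Lemma 4:** (a) Let $\xi$ be a uniform sign, let $\sigma>0$ be fixed, and let $Q=\mathcal N(0,\sigma^2\mathbf I)$. Then $\mathbb E\,\Delta(P_{\mathbf f},Q)\le m(m+2)/(2\sigma^4)$.

(b) Let $D\le3$, $R\ge4$ and $p\le1/2$. With probability $p$, let $\sigma=1$ and let $\xi$ be uniform on $[R/4,R/2]$. Otherwise let $\sigma=R$ and let $\xi$ be a uniform sign. For $Q=\mathcal N(0,R^2\mathbf I)$,

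$$\mathbb E\,\Delta(P_{\mathbf f},Q)\le C\,(R^{-4}+p^2R^D). \tag{13}$$

## VII. THEOREMS AND DISCUSSIONS

**Theorem 1:** Let $D\ge1$. For all signals satisfying (2) and all noise levels with $\mathcal E(G_{\rm eff})\ge C\log N$, the decoder of Section IV fails with probability at most $\exp(-c\,\mathcal E(G_{\rm eff}))$.

*Proof:* Since $1\le\mathcal E(G_{\rm eff})\le S$, there is a level $t$ with $\mathcal E(G_{\rm eff})/2\le t\le\mathcal E(G_{\rm eff})$. By Proposition 1 and Lemma 3, applied to each $j\in\mathcal I$,

$$\Pr\{{\rm E}(\mathcal I,t)^c\}\le K\Big(2e^{-2c_0t}+\sum_{\ell\ge3}K^\ell e^{-c_0\ell t}\Big).$$

At most $N^{2\ell}$ sets $\mathcal J$ have $|\mathcal J\setminus\mathcal I|=\ell$. By Lemma 2, the remaining events in (8) have total probability at most

$$\sum_{t'\ge t}\ \sum_{\ell\ge1}2N^{2\ell}e^{-c_0\ell t'}.$$

Once $c_0t$ exceeds a large absolute multiple of $\log N$, the two bounds add up to at most $e^{-c_0t/2}$. Q.E.D.

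**Theorem 2:** Let $D\ge1$ and $n=N-K+1$.

(a) Fix positive noise levels and reveal them to FC. Every decoder has worst-case failure probability, over support sets and signals satisfying (2), at least

$$\min\Big\{\frac12,\ \frac n{16}\exp\Big(-(D+1)(D+3)\sum_s\sigma_s^{-4}\Big)\Big\}.$$

(b) With unknown noise levels and $1\le G\le S$,

$$P^*(S,G)\ge\min\Big\{\frac14,\ \frac n{32}\exp\big(-C_D\,\mathcal E(G)\big)\Big\}.$$

*Proof:* Part (a) is Proposition 2 with Lemma 4(a) and $\varepsilon'=0$.

For (b) with $D\ge4$, apply (a) with $G$ noise levels equal to one, and let the others tend to infinity.

Now let $D\le3$. Put $p=48G/S$, and let $p_0$ be a small absolute constant. If $p>p_0$, then $\mathcal E(G)\ge cS$, and we apply (a) with all noise levels equal to one.

If $p\le p_0$, use Lemma 4(b) at every sensor with $R=p^{-2/(4+D)}$. For small $p_0$ we have $R\ge4$, and the two terms in (13) are equal. Hence

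$$2\kappa\le CSp^{8/(4+D)}\le C'\mathcal E(G).$$

Since $8/(4+D)\ge8/7$, a small $p_0$ also ensures $2\kappa\le Sp/16=3G$.

Let $\Sigma$ require that (2) holds and that at least $G$ sensors are reliable. The first requirement always holds. The number of reliable sensors is binomial with mean $48G$, so the Chernoff bound gives $\varepsilon'\le e^{-6G}$. This is at most $1/4$. It is also at most $e^{-3}e^{-2\kappa}\le\frac n{32}e^{-2\kappa}$, because $n\ge2$. Subtracting $\varepsilon'$ from (12) proves (b). Q.E.D.

**Theorem 3:** Let $D\ge1$, $N\ge2K$, $0<\varepsilon\le0.01$, $\tau=\log(N/\varepsilon)$ and $S\ge C\tau$. The smallest $G$ with $P^*(S,G)\le\varepsilon$ satisfies

$$c_D\,\tau\,(S/\tau)^{(4-D)_+/8}\ \le\ G\ \le\ C\,\tau\,(S/\tau)^{(4-D)_+/8}. \tag{14}$$

*Proof:* For $u>0$, the inequality $\mathcal E(G)\ge u$ is equivalent to $G\ge u(S/u)^{(4-D)_+/8}$.

We have $\mathcal E(G_{\rm eff})\ge\mathcal E(G/4)\ge\mathcal E(G)/16$. By Theorem 1, it therefore suffices that $\mathcal E(G)\ge C\tau$. Such a $G\le S$ exists because $\mathcal E(S)=S$.

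Conversely, Theorem 2(b) and $n\ge N/2$ force $C_D\,\mathcal E(G)\ge\log(N/(64\varepsilon))$. This is at least $\tau/5$, since $N/\varepsilon\ge200$. Q.E.D.

The exponents have a simple explanation. A sensor with amplitude one and noise level $R$ carries information of order $R^{-4}$. So $S$ such sensors are nearly useless when $R\approx S^{1/4}$. About $SR^{-D}=S^{1-D/4}$ of them show a residual of order one by accident. The reliable sensors can be noticed only if they outnumber the fluctuation of this count, which is $S^{(4-D)/8}$.

The statement for $D\ge4$ goes beyond the worst case. For any noise levels $\sigma_s\ge1$ we have $G_{\rm eff}\le\sum_s\sigma_s^{-4}\le4G_{\rm eff}$. Theorems 1 and 2(a) then show that, once $G_{\rm eff}\ge C\log N$, our decoder has the same failure exponent as the best informed decoder, up to a factor depending on $D$.

For $D\le3$, labels do help. If FC knows which sensors are reliable, it can apply Theorem 1 to those alone, and $G\ge C\tau$ is enough.

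A more obvious decoder maximizes the likelihood over all coefficients and variances. It minimizes $\sum_s\log z_{s,\mathcal J}$ over $\mathcal J$, so it is unaffected by rescaling any $\mathbf r_s$. No decoder with that property attains (14) for large $S/\tau$.

**Proposition 3:** Suppose that a decoder's output is unchanged when each $\mathbf r_s$ is multiplied by an arbitrary positive number. Over the class defining $P^*(S,G)$, its worst-case failure probability is at least

$$\min\Big\{\frac14,\ \frac n{32}\exp(-C_DG^2/S)\Big\}.$$

Under the assumptions of Theorem 3, it therefore needs $G\ge c_D\sqrt{S\tau}$.

*Proof:* By rescaling, the decoder's guarantee extends to unreliable sensors with $(\xi,\sigma)=(\zeta,2)$ for any $\zeta\in(0,1]$. By continuity in total variation, it extends to $\zeta=0$.

Put $p=48G/S$. If $p$ exceeds a small constant $p_0(D)\le1/2$, use Theorem 2(a) with all noise levels equal to one. Otherwise let $(\xi,\sigma)$ equal $(1,1)$ with probability $p$, and $(0,2)$ with probability $1-p$.

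With $Q=\mathcal N(0,4\mathbf I)$ we have $P_{\mathbf f}=(1-p)Q+p\,\mathcal N(\mathbf f,\mathbf I)\ge Q/2$. Hence

$$\Delta(P_{\mathbf f},Q)\le\int\frac{(P_{\mathbf f}-Q)^2}{\min\{P_{\mathbf f},Q\}}\le2p^2\int\frac{\mathcal N(\mathbf f,\mathbf I)^2}{Q}=C_D\,p^2e^{\|\mathbf f\|^2/7}.$$

Thus $2\kappa\le C_DSp^2$, which is at most $3G$ for small $p_0(D)$. The proof ends as in Theorem 2(b), and the last claim follows as in Theorem 3. Q.E.D.

## VIII. CONCLUSIONS AND FUTURE WORKS

With Gaussian sensing matrices, unknown noise levels and amplitudes bounded only from below, we determined the order of the number of reliable sensors needed for support recovery. At $M=K+1$, $K+2$ and $K+3$, this number grows as a power of the network size. From $M=K+4$ on, it does not grow with the network size.

Three questions remain. Our decoder searches over all candidate sets, and we do not know whether (14) can be attained in polynomial time. Our lower bounds use very large coefficients, so a known upper bound on the amplitudes may change the answer. Finally, we have not determined the leading constants in (14).

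## APPENDIX

### A. Proofs of Lemmas 1 and 2

We use a standard Wishart identity [13, Ch. 3]. If $\tilde{\mathbf H}$ is an $(m-1)\times k$ standard Gaussian matrix with $k<m$, and $\mathbf b\neq0$ is fixed, then

$$\|\mathbf b\|^2\big/\,\mathbf b^{\rm T}(\tilde{\mathbf H}^{\rm T}\tilde{\mathbf H})^{-1}\mathbf b\ \sim\ \chi^2_{m-k}. \tag{15}$$

Condition on $\mathbf y$, and rotate $\mathbb R^m$ so that $\mathbf y$ points along the first axis. Let $\mathbf a^{\rm T}$ be the first row of $\mathbf H$, and let $\mathbf H_1$ consist of the other rows. Put $\omega=\mathbf a^{\rm T}(\mathbf H_1^{\rm T}\mathbf H_1)^{-1}\mathbf a$. The Sherman–Morrison formula gives

$$\frac z{\|\mathbf y\|^2}=\frac1{1+\omega},\qquad B=\|\mathbf a\|^2+\frac{\|\mathbf a\|^2}\omega. \tag{16}$$

In case (a), $\|\mathbf a\|^2\sim\chi^2_k$. By (15), $Z:=\|\mathbf a\|^2/\omega\sim\chi^2_{m-k}$ is independent of $\mathbf a$. So $B=\|\mathbf a\|^2+Z$ and $z/\|\mathbf y\|^2=Z/(\|\mathbf a\|^2+Z)$. These have the stated laws and are independent.

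In case (b), condition first on $\mathbf H$. Then $z$ depends only on the part of $\mathbf n$ orthogonal to the range of $\mathbf H$, while $B$ depends only on the part in that range. This proves the claims about $z$.

For (9), we may assume that $\mathbf x$ points along the first axis of $\mathbb R^k$. Put $\mathbf y_0=\mathbf y/\sqrt{\|\mathbf x\|^2+\sigma^2}$, which is standard Gaussian. Given $\mathbf y$, the first column of $\mathbf H$ is $\sqrt\lambda\,\mathbf y_0+\sqrt{1-\lambda}\,\mathbf g$ with $\mathbf g$ standard Gaussian. The other columns are independent and standard Gaussian. After the rotation,

$$a_1=\sqrt\lambda\,\|\mathbf y_0\|+\sqrt{1-\lambda}\,g_1,\qquad \mathbf H_1=\tilde{\mathbf H}\,{\rm diag}(\sqrt{1-\lambda},1,\dots,1). \tag{17}$$

For $\lambda<1$, (15) gives $\omega\le\|\mathbf a\|^2/((1-\lambda)Z)$, where $Z\sim\chi^2_{m-k}$ is independent of $(\mathbf y,\mathbf a)$. Hence

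$$B\ge\|\mathbf a\|^2+(1-\lambda)Z.$$

This also holds for $\lambda=1$, where $B=\|\mathbf a\|^2$.

Put $\rho=1-2\theta\lambda/(1+2\theta)$. Integrating first over $g_1$ and then over $\|\mathbf y_0\|^2\sim\chi_m^2$ gives

$$\mathbb E\,e^{-\theta a_1^2}=(1+2\theta)^{-1/2}\rho^{(m-1)/2}.$$

The other entries of $\mathbf a$ contribute $(1+2\theta)^{-(k-1)/2}$. Also, $\mathbb E\,e^{-\theta(1-\lambda)Z}=((1+2\theta)\rho)^{-(m-k)/2}$. The product of the three is $(1+2\theta)^{-m/2}\rho^{(k-1)/2}$, which implies (9). This proves Lemma 1.

For Lemma 2, take $\mathcal U=\mathcal J\setminus\mathcal I$. The columns in $\mathcal U$ are independent of $\mathbf r$ and of all other columns.

If $\ell\le2$, condition on $\mathbf r$ and $\mathbf F_{\mathcal J\setminus j}$. Lemma 1(a), with $m=D+1$ and $k=1$, shows that $z_{\mathcal J}/z_{\mathcal J\setminus j}\sim{\rm Beta}(D/2,1/2)$. For $D=4$ its mean is $4/5$. So the factors in (6) have mean one.

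If $\ell\ge3$, condition on $\mathbf r$ and $\mathbf F_{\mathcal T}$. Apply Lemma 1(a) in the range of $\mathbf Q_{\mathcal T}$, to the block $\mathcal U$ or $\mathcal U\setminus j$. In each factor of (7), $B\sim\chi^2_{D+\ell}$ is then independent of the first argument of $\psi$. So these factors also have mean one.

All factors are positive and the sensors are independent. Markov's inequality, applied to $\Lambda$ and $\Lambda'$, proves Lemma 2.

### B. Proof of Lemma 3

Write $w=1+\sigma^2$, and drop the sensor index. We have $z_{\mathcal I}\sim\sigma^2V$ and $z_{\mathcal I\setminus j}\sim v\chi^2_{D+1}$, with $v\ge1$. The function $\phi$ is a positive combination of powers $(1+z)^{-b}$ with $b\in\{D/5,1,2\}$. We choose $c_1$ small enough and $C_1$ large enough for all the estimates below.

*Sets with $\ell\le2$.* Write the factor as $1+Y$, where $|Y|\le1/4$. Then

$$\mathbb E(1+Y)^{-1}\le\exp(-\mathbb EY+2\,\mathbb EY^2).$$

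For $L$, we have $\mathbb EY=\mathbb E\,\phi(\sigma^2V)-\mathbb E\,\phi(vV)$, because $\beta\chi^2_{D+1}\sim\chi^2_D$ for independent $\beta\sim{\rm Beta}(D/2,1/2)$. Note that $v\ge\sigma^2+qw$ and $\sigma^2+qw\le2w$. By the mean value theorem,

$$(1+\sigma^2V)^{-b}-(1+vV)^{-b}\ \ge\ b\,qwV(1+2wV)^{-1-b}\ \ge\ b\,q\,w^{-b}\,V(1+2V)^{-1-b}.$$

So $\mathbb EY\ge c\,q\,\phi(\sigma^2)$. Jensen's inequality and the monotonicity of $\phi$ give $\mathbb EY^2\le2\,\mathbb E\,\phi(\sigma^2V)^2$.

For $L'$, we have $D=4$. Use (17) with $m=5$, $k=1$ and $\lambda=x(j)^2/v\ge1/v$. Suppose first that $\lambda<1$. Given $\mathbf y$,

$$1-z_{\mathcal I}/z_{\mathcal I\setminus j}=\frac{X_0}{X_0+\chi^2_4},$$

where $X_0$ is an independent noncentral $\chi^2_1$ variable with noncentrality $\nu=\lambda\|\mathbf y_0\|^2/(1-\lambda)$. Such a variable is $\chi^2_{1+2\Pi}$ with $\Pi\sim{\rm Poisson}(\nu/2)$. The conditional mean of the ratio is therefore

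$$\mathbb E\,\frac{1+2\Pi}{5+2\Pi}\ \ge\ \frac15+\frac8{35}\big(1-e^{-\nu/2}\big)\ \ge\ \frac15+\frac8{35}\,\lambda\big(1-e^{-\|\mathbf y_0\|^2/2}\big).$$

The last bound also holds for $\lambda=1$, where the ratio equals one. Since $1+z_{\mathcal I\setminus j}\le v(1+\|\mathbf y_0\|^2)$, we get $\mathbb EY\ge c\eta v^{-2}$. Also,

$$\mathbb EY^2\le\eta^2\,\mathbb E(v\chi^2_5)^{-2}=\eta^2/(3v^2).$$

In both cases, the reciprocal of the product over the sensors has mean at most $e^{-\Gamma}$. So the product is at least $e^{\Gamma/2}$, except with probability $e^{-\Gamma/2}$. It depends on $\mathcal U$ only through $j$, so this one event covers all sets with $\ell\le2$.

*Sets with $\ell\ge3$.* Let $\theta\le1/4$ be the first argument of $\psi$ in (7). Apply Lemma 1(b) in the range of $\mathbf Q_{\mathcal T}$, whose dimension is $m=D+\ell\le7\ell/3$.

- For $L$, the block has $k=\ell$ columns, and $\lambda\ge\lambda_0:=q/2$.
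- For $L'$, we count column $j$ as part of the noise, whose variance becomes $v$. Then $k=\ell-1$ and $\lambda\ge1/(1+v)\ge\lambda_0:=1/(2v)$.

In both cases $k-1\ge\ell/3$, and $\theta$ is independent of $B$. By (9),

$$\mathbb E\big[\psi(\theta,B)^{-1}\mid\theta\big]\le(1-4\theta^2)^{-m/2}e^{-2\ell\lambda_0\theta/9}\le e^{-\ell X},\qquad X:=\tfrac15\lambda_0\theta-7\theta^2. \tag{18}$$

The variable $X$ depends on $j$, but not otherwise on $\mathcal U$. Since $|X|\le2\theta\le1/2$,

$$\mathbb E\,e^{-X}\le\exp\big(-\tfrac15\lambda_0\mathbb E\theta+11\,\mathbb E\theta^2\big).$$

For $L$, the inequality $1+\sigma^2V\le w(1+V)$ gives $\mathbb E\theta\ge c\,\phi(\sigma^2)$, and $\mathbb E\theta^2=\mathbb E\,\phi(\sigma^2V)^2$. For $L'$, we have $\mathbb E\theta\ge\eta/(6v)$ and $\mathbb E\theta^2\le\eta^2/(3v^2)$.

In either case $\mathbb E\exp(-\sum_sX_s)\le e^{-\Gamma}$. Hence $\sum_sX_s\ge\Gamma/2$, except with probability $e^{-\Gamma/2}$.

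Condition on values of the $\theta_s$ for which this holds. By (18) and Markov's inequality, a given $\mathcal U$ has product below $e^{\ell\Gamma/4}$ with probability at most $e^{-\ell\Gamma/4}$. There are at most $K^\ell$ sets of size $\ell$, which gives (11).

### C. Proof of Proposition 1

Again let $w=1+\sigma^2$, so that $q\ge1/w$. The density of $V$ at $u$ is at most $Cu^{D/2-1}$. For the finitely many exponents $b$ used below, this gives

$$\mathbb E(1+\sigma^2V)^{-b}\le\begin{cases}Cw^{-b},&b<D/2,\\ Cw^{-D/2},&b>D/2.\end{cases} \tag{19}$$

Let $D\le3$. From (5),

$$q\,\phi(\sigma^2)\ge\eta\big[W^{D/4-1}w^{-2}+W^{-2}(W/w)^{1+\gamma}\big].$$

Since $2\gamma<D/2<2$, (19) gives

$$\mathbb E\,\phi(\sigma^2V)^2\le C\eta^2W^{-2}\big[(W/w)^{D/2}+(W/w)^{2\gamma}\big]\le2C\eta^2W^{-2}\big[1+(W/w)^{1+\gamma}\big].$$

The last step uses $2\gamma<D/2\le1+\gamma$.

For small $\eta$, the terms in $(W/w)^{1+\gamma}$ make a nonnegative net contribution to (10). Since $SW^{-2}=t$, summing over the sensors gives

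$$\Gamma_j\ge c_1\eta\,W^{D/4-1}G_{\rm eff}-C\eta^2t.$$

The assumption $t\le\mathcal E(G_{\rm eff})$ is equivalent to $W^{D/4-1}G_{\rm eff}\ge t$. So $\Gamma_j\ge c_1\eta t/2$ for small $\eta$.

Now let $D=4$, so that $t\le G_{\rm eff}$. Split the sensors according to whether $x_s(j)^2\ge w_s$. One of the two groups contributes at least half of $G_{\rm eff}=\sum_sw_s^{-2}$.

In the group with $x_s(j)^2\ge w_s$ we have $q_s=1$. If this group contributes at least half, then (19) with $b=4$ gives

$$\Gamma_j\ge(c_1\eta/2-C\eta^2)\,G_{\rm eff}.$$

In the other group we have $v_s\le2w_s$. If that group contributes at least half, then for small $\eta$,

$$\Gamma_j'\ge(c_1\eta-C_1\eta^2)\,G_{\rm eff}/8.$$

A small absolute $\eta$, with $c_0=c_1\eta/64$, works in all cases.

### D. Proof of Proposition 2

Let $\mathcal C=\{1,\dots,K-1\}$. Draw the coefficients on $\mathcal C$ independently and uniformly from $[A,2A]$, with $A\ge1$. For each $j$, the decoder's average failure probability is at most $\varepsilon+\varepsilon'$.

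Given $\mathbf F$, the vector $\mathbf r$ is equivalent to the pair

$$\mathbf y=\mathbf Q_{\mathcal C}(\xi\mathbf f_j+\mathbf n),\qquad \mathbf F_{\mathcal C}^{+}\mathbf r=\mathbf x_{\mathcal C}+\mathbf F_{\mathcal C}^{+}(\xi\mathbf f_j+\mathbf n),$$

where $\mathbf f_j$ is column $j$ and $\mathbf F_{\mathcal C}^+$ is the pseudoinverse.

Conditionally on everything except $\mathbf x_{\mathcal C}$, the second component is uniform on a shifted cube of side $A$. The shift does not depend on $A$. Replace this component, at every sensor, by an independent uniform vector on $[A,2A]^{K-1}$. By dominated convergence, the law of the data changes by $o(1)$ in total variation as $A\to\infty$. For $K=1$ this step is unnecessary.

Let $\mathsf P_j$ be the resulting law of the data. Let $\mathsf Q$ be the law in which each $\mathbf y_s$ is instead drawn from $Q_s$, in an orthonormal basis of the range of $\mathbf Q_{\mathcal C}$ determined by $\mathbf F_{s,\mathcal C}$. In that basis, $\mathbf Q_{\mathcal C}\mathbf f_j$ is standard Gaussian in $\mathbb R^m$. Hence $\Delta(\mathsf P_j,\mathsf Q)=\kappa$ for every $j$.

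Let $\mathcal A_j$ be the event that the decoder outputs $\mathcal C\cup\{j\}$. These $n$ events are disjoint, so some $j$ has $\mathsf Q(\mathcal A_j)\le1/n\le1/2$. Put $\bar\varepsilon=\mathsf P_j(\mathcal A_j^c)\le\varepsilon+\varepsilon'+o(1)$. If $\bar\varepsilon\le1/2$, the data processing inequality gives

$${\rm KL}(\mathsf P_j\|\mathsf Q)\ge\tfrac12\log n-\log2,\qquad {\rm KL}(\mathsf Q\|\mathsf P_j)\ge\tfrac12\log(1/\bar\varepsilon)-\log2.$$

Adding these yields $\bar\varepsilon\ge\frac n{16}e^{-2\kappa}$. Letting $A\to\infty$ proves (12).

### E. Proof of Lemma 4

(a) Put $h=\|\mathbf f\|/\sigma$. Then

$$P_{\mathbf f}(\mathbf y)/Q(\mathbf y)=e^{-h^2/2}\cosh(\mathbf f^{\rm T}\mathbf y/\sigma^2). \tag{20}$$

With $g\sim\mathcal N(0,1)$, it follows that

$$\Delta(P_{\mathbf f},Q)=\mathbb E\log\cosh(hg+h^2)-\mathbb E\log\cosh(hg)\le h^4/2.$$

Here we used $(\log\cosh)''\le1$ and $\mathbb E\tanh(hg)=0$. Finally, $\mathbb E\|\mathbf f\|^4=m(m+2)$.

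(b) Write $P_{\mathbf f}=pP_1+(1-p)P_0$, where $P_1$ is the reliable component. By (20),

$$\min\{P_{\mathbf f},Q\}\ge\tfrac12e^{-\|\mathbf f\|^2/32}Q.$$

Using $|\log a-\log b|\le|a-b|/\min\{a,b\}$, we obtain

$$\Delta(P_{\mathbf f},Q)\le4e^{\|\mathbf f\|^2/32}\Big[\int\frac{(P_0-Q)^2}Q+p^2\int\frac{P_1^2}Q\Big]. \tag{21}$$

The first integral equals $\cosh(\|\mathbf f\|^2/R^2)-1$, which is at most $R^{-4}\|\mathbf f\|^4e^{\|\mathbf f\|^2/16}$.

For the second, let $\xi,\xi'$ be independent and uniform on $[R/4,R/2]$. The product of the densities $\mathcal N(\xi\mathbf f,\mathbf I)$ and $\mathcal N(\xi'\mathbf f,\mathbf I)$ is

$$(4\pi)^{-m/2}e^{-(\xi-\xi')^2\|\mathbf f\|^2/4}\ \mathcal N(\boldsymbol\mu,\tfrac12\mathbf I),\qquad \boldsymbol\mu=\tfrac12(\xi+\xi')\mathbf f.$$

Since $\|\boldsymbol\mu\|\le R\|\mathbf f\|/2$,

$$1/Q(\mathbf y)\le(2\pi R^2)^{m/2}\,e^{\|\mathbf f\|^2/4}\,e^{\|\mathbf y-\boldsymbol\mu\|^2/R^2}.$$

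The last factor has bounded mean under $\mathcal N(\boldsymbol\mu,\frac12\mathbf I)$. The density of $\xi-\xi'$ is at most $4/R$, so

$$\mathbb E\,e^{-(\xi-\xi')^2\|\mathbf f\|^2/4}\le\frac{8\sqrt\pi}{R\|\mathbf f\|}.$$

Therefore

$$\int\frac{P_1^2}Q\le C\,R^{m-1}\,\frac{e^{\|\mathbf f\|^2/4}}{\|\mathbf f\|}.$$

Insert both estimates in (21) and average over $\mathbf f$. The coefficients of $\|\mathbf f\|^2$ in the exponents are $3/32$ and $9/32$, both below $1/2$. The singularity $1/\|\mathbf f\|$ is integrable because $m\ge2$. Since $m-1=D$, this proves (13).
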